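# Which Features Survive Class Collapse? On the Bias of Supervised Contrastive Learning Toward the Weakest Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2023) attribute class collapse in supervised contrastive learning (CL) to simplicity bias: the minimum norm minimizer discards subclass features, and training is expected to approach it. We show that this argument cannot be strengthened into a guarantee about linear probes on the trained model, and we determine what the probes find instead. For a linear encoder with the spectral loss, on any dataset and from almost every initialization, gradient flow fills the dimensions not needed for the labels with the within-class principal components of *smallest* variance. These features become perfectly decodable while their weights tend to zero. We also construct instances of the data model of Xue et al. in which the features pass through the embedding one after another, from strongest to weakest. Weight decay can stop this process at any chosen stage. The model then converges to a multiple of the fully collapsed minimum norm minimizer, yet its test accuracy on subclasses stays near 100% at all large times.

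## 1. Introduction

Supervised CL pulls together the embeddings of examples with the same label. This can erase the distinctions between subclasses, a failure called *class collapse* (Graf et al., 2021; Chen et al., 2022).

Xue et al. (2023) define collapse at test time by the failure of every linear classifier to predict the subclass. They prove that the minimum norm minimizer is collapsed. They also prove that a subclass feature with nonzero mean can be learned early in training. They conjecture that the simplicity bias of gradient methods later removes this feature and so causes collapse.

Their theory would be complete if convergence to a collapsed minimizer implied that subclasses become hard to decode. However, a linear probe depends only on the *span* of the embedding coordinates, and that span is discontinuous where the encoder loses rank. We compute its limit and, in a family of examples, its whole trajectory. Table 1 lists the results.

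**Table 1.** How far the results of Xue et al. extend.

| Their result | Our finding | Where |
|---|---|---|
| Unsupervised CL keeps the strongest features (Thm 5.1) | Supervised CL keeps the weakest within-class features | Theorem 1, Corollary 2 |
| A subclass with nonzero mean is learned early (Thm 4.5) | Every feature can be learned in turn, with zero means | Theorem 3 |
| The minimum norm minimizer collapses (Thms 4.4, 4.7) | Trajectories converging to it need not collapse, even with weight decay | Corollaries 2 and 4 |

**A Lower Bound on What Is Retained.** Suppose the labels use $c$ of the $p$ embedding dimensions. We prove that the other $p-c$ dimensions converge to the $p-c$ weakest within-class principal components. We need no assumption on the data distribution, on class balance, or on the scale of the initialization.

**An Example in Which Every Feature Is Learned.** When the feature variances are well separated, the embedding holds a window of consecutive features, and the window slides from strong to weak. We find the time of each move.

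**Weight Decay Can Prevent Collapse.** Weight decay freezes the window at a position set by its strength. A subclass that is absent at initialization can therefore be learned and then kept forever, because of a penalty that favors the collapsed solution.

## 2. Related Work

**Structure That Survives Collapse.** The closest work is by Yang, Steinhardt and Hu (2023). They found experimentally that the small variation left after neural collapse still encodes subclasses, and they proved cluster separation in a hidden layer for Gaussian mixtures. The observation that a small residual can be informative is theirs. We give a rule for which features the residual contains. Xue et al. (2024) show that subclass features can survive before a nonlinear projection head, and note that weight decay erodes this benefit. Our results concern the output layer itself.

**Overparameterized Factorization.** With excess rank and nearly isotropic measurements, the error of gradient descent has order $t^{-2}$ (Zhuo et al., 2021; Xiong, Ding and Du, 2024). Splitting a factor into a signal part and a residual part is standard in that literature (Stöger and Soltanolkotabi, 2021). Isotropic data single out no residual direction. We treat arbitrary covariance and obtain both the limiting directions and the constant in front of $t^{-2}$.

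**Directions of Convergence.** Linear networks acquire strong features first (Saxe et al., 2014; Simon et al., 2023). In least squares, gradient descent with small steps approaches the solution along the weakest eigendirection (Wu et al., 2021). Learning rules can also be designed to extract minor components (Oja, 1992). Choi and Hung (2024) prove that a slowly converging analytic gradient flow has a limiting direction that is critical for the leading term of a reduced potential. That leaves many candidates here, including every subset of at most $p-c$ principal components. We identify the one that is reached.

## 3. Problem Formulation

### 3.1 Data distribution

Let $v_0,\dots,v_d$ be an orthonormal basis, where $v_0$ carries the bias. In the model of Xue et al.,

$$x=v_0+y\phi_1v_1+(y_{\rm sub}\phi_2+\mu)v_2+\rho\phi_iv_i+\xi .$$

The class $y$, the subclass $y_{\rm sub}$ and the sign $\rho$ are uniform on $\{\pm1\}$. The index $i$ is uniform on $\{3,\dots,K\}$, and $\xi$ is uniform on $\{\sigma_\xi v_1,\dots,\sigma_\xi v_d\}$. These variables are independent, and all $\phi$'s are positive. The training set has $N$ augmented examples with independent noise, and it contains all combinations of $(y,y_{\rm sub},\rho,i)$ equally often. We write $\hat{\mathbb E}$ for the training average and $\mathbb E$ for the test expectation.

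There are $K-1$ within-class features. One is $y_{\rm sub}$, which contributes variance $\phi_2^2$ to $x$. The others are $\sqrt{K-2}\,\rho\,1\{i=l\}$ for $3\le l\le K$, which contribute $\phi_l^2/(K-2)$. We list them as $z_1,\dots,z_{K-1}$, with variances $s_1\ge\dots\ge s_{K-1}$. Together with $1$ and $y$, they are orthonormal under both $\hat{\mathbb E}$ and $\mathbb E$.

### 3.2 Features of an arbitrary dataset

Theorem 1 applies to any finite labeled set whose inputs include a constant coordinate. Let $\mathcal H$ be the space of linear functions of $x$ on this set, with inner product $\hat{\mathbb E}[gg']$. Let $\mathcal C\subset\mathcal H$ be the span of the least squares predictors of the class indicators, and let $c=\dim\mathcal C$.

Subtract from each coordinate of $x$ its projection on $\mathcal C$, and call the result $x^\perp$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $\hat{\mathbb E}[x^\perp x^{\perp\top}]$, with orthonormal eigenvectors $w_j$. The *within-class principal components* are

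$$z_j=w_j^\top x^\perp/\sqrt{\lambda_j}.$$

They form an orthonormal basis of the complement of $\mathcal C$ in $\mathcal H$. If the class indicators can be fitted exactly, then $x^\perp$ is simply $x$ minus its class mean.

### 3.3 Linear model and loss function

The encoder is $f(x)=\Theta x\in\mathbb R^p$. The supervised spectral loss (HaoChen et al., 2021; Xue et al., 2023) is

$$\mathcal L(\Theta)=-2\sum_y\pi_y\big|\hat{\mathbb E}[f(x)\mid y]\big|^2+\hat{\mathbb E}_{x,x'}\big[(f(x)^\top f(x'))^2\big].$$

Here $x,x'$ are independent, and the class weights $\pi_y$ are positive. In the model of Section 3.1, $\pi_y=1/2$. We study gradient flow with weight decay $\gamma\ge0$:

$$\dot\Theta_t=-\tfrac14\nabla\mathcal L(\Theta_t)-\gamma\Theta_t. \tag{1}$$

The number of *spare dimensions* is $q=p-c$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

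### 3.4 Linear probes

Let $\mathcal F_t\subset\mathcal H$ be the span of the coordinates of $f_t$. For a feature with $\mathbb E g^2=1$, its *probe score* on test data is

$$\mathrm{LP}_t(g)=1-\min_{\beta\in\mathbb R^p}\mathbb E\big(g-\beta^\top f_t(x)\big)^2\in[0,1].$$

As in Xue et al., probes have no separate intercept. They call a model collapsed if $\Pr(y_{\rm sub}\beta^\top f(x)>0)=1/2$ for every $\beta$. By Markov's inequality, some probe has accuracy at least $\mathrm{LP}_t(y_{\rm sub})$. A score near one therefore rules out even approximate collapse.

## 4. Supervised CL Keeps the Weakest Features

### 4.1 What Does the Embedding Converge To?

**Theorem 1 (The weakest features survive).** *Take any dataset, let $0<q\le r$, and let $\gamma=0$. For Lebesgue almost every $\Theta_0$, the following hold.*

*(a) $\Theta_t$ converges. On the span of the training inputs, the limit agrees with a minimum norm minimizer of $\mathcal L$. Its coordinates span only $\mathcal C$.*

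*(b) In contrast,*
$$\mathcal F_t\longrightarrow\mathcal C\oplus\operatorname{span}(z_{r-q+1},\dots,z_r).$$

*(c) The quantity $2t\,|\hat{\mathbb E}[f_tz_j]|^2$ tends to $1/\lambda_j$ for $j>r-q$, and to $0$ otherwise. Moreover,*
$$4t^2\big(\mathcal L(\Theta_t)-\min\mathcal L\big)\longrightarrow\sum_{j>r-q}\lambda_j^{-2}.$$

*If $\lambda_{r-q}=\lambda_{r-q+1}$, then (b) and (c) hold for some choice of components in that eigenspace, depending on $\Theta_0$.*

Suppose the training inputs span the support of the test distribution, and the latter has finite second moments. Then every function in $\mathcal H$ extends uniquely to test data, so probes recover the $q$ weakest components with test error tending to zero.

The proof is in Appendix B. Its main step shows that late in training the flow solves a second factorization problem. Let $\Lambda=\operatorname{diag}(\lambda_j)$, and let $B\in\mathbb R^{q\times r}$ describe the spare dimensions. To leading order, $\dot B=-BB^\top B\Lambda$. In the time $\ell=\frac12\log t$, the rescaled matrix $\hat B=\sqrt{2t}\,B$ then satisfies

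$$\frac{d\hat B}{d\ell}=\hat B\,(\Lambda^{-1}-\hat B^\top\hat B)\,\Lambda .$$

This flow seeks the best rank-$q$ approximation of the *inverse* covariance. Most of the proof is needed to show that the original trajectory avoids the saddles of this second problem. That does not follow from ordinary saddle avoidance, because all of these saddles correspond to global minima of $\mathcal L$.

### 4.2 When Does the Subclass Collapse?

**Corollary 2 (A sharp criterion).** *In the model of Section 3.1, let $\sigma_\xi=0$, $\gamma=0$ and $3\le p\le K$. Let $\mu$ be arbitrary and the $s_j$ distinct. For almost every $\Theta_0$, we have $\Theta_tv_2\to0$, while*

$$\mathrm{LP}_t(y_{\rm sub})\longrightarrow\begin{cases}1&\text{if }\phi_2^2\text{ is among the }p-2\text{ smallest of }s_1,\dots,s_{K-1},\\0&\text{otherwise.}\end{cases}$$

Theorem 5.1 of Xue et al. shows that the minimum norm solution of unsupervised CL keeps the features of largest variance. Corollary 2 gives the opposite rule for supervised training. It also shows that a vanishing weight on $v_2$, which they call asymptotic class collapse, implies no upper bound on subclass accuracy.

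## 5. Every Feature Can Be Learned, and Weight Decay Can Keep It

We now include noise and work in the high-dimensional regime of Xue et al. The feature variances are fixed and $N^2/d\to0$. The entries of $\Theta_0$ are independent $\mathcal N(0,\epsilon^2)$, with $\epsilon^2=\sigma_0^2/d$ and $0<\sigma_0\le1$. Here $c=2$ and $q=p-2$.

**Definition (Separated instance).** Let $\kappa\le1/2$ and put $s_K=\kappa s_{K-1}$. An instance is *$\kappa$-separated* if

$$\mu=0,\qquad\phi_1=1,\qquad s_1\le\kappa,\qquad s_{j+1}\le\kappa s_j\ \text{ for all }j,\qquad 0<\sigma_\xi^2\le s_K.$$

The subclass may be any of the features $z_j$.

### 5.1 Features Enter and Leave in Order of Strength

Define an effective time and a sequence of thresholds by

$$\tau(t)=\epsilon^2\int_0^te^{-2\gamma t'}dt',\qquad \tau_0=0,\qquad \tau_k=\frac1{s_ks_{k+q}}\quad(1\le k\le K-q).$$

**Theorem 3 (Sliding window).** *Fix $3\le p\le K$ and $\delta\in(0,1)$. There is $C_0=C_0(K,\delta)$ such that every $\kappa$-separated instance with $\kappa\log(1/s_K)\le1/C_0$ has the following property with probability at least $1-\delta-o(1)$.*

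*For all $\gamma\in[0,1/4]$, $t\ge0$, $0\le k\le K-1-q$ and $1\le j\le K-1$,*

$$\Big|\mathrm{LP}_t(z_j)-1\{k<j\le k+q\}\Big|\le C_0\Big(\kappa+\frac{\tau_k}{\tau(t)}+\frac{\tau(t)}{\tau_{k+1}}\Big), \tag{2}$$

*where $\tau_0/\tau(t)$ means $0$. Also, $\mathrm{LP}_t(y)\ge1-C_0\kappa$.*

The hypotheses hold for $s_j=\kappa^j$ with $\kappa$ small. Since $\tau_k\le\kappa^2\tau_{k+1}$, each window lasts for a long time. Around effective time $\tau_k$, feature $k$ leaves and feature $k+q$ enters. The window is as large as possible, because by Bessel's inequality the scores of orthonormal features sum to at most $p$.

The proof is in Appendix C. For intuition, take one spare dimension. The reduced equation $\dot b_j=-\lambda_j|b|^2b_j$ gives $b_j=b_j(0)e^{-\lambda_j\theta}$, where $\theta=\int|b|^2dt$. Since $b_j(0)^2$ is of order $\epsilon^2\lambda_j$, the share of feature $j$ is roughly proportional to $\lambda_je^{-2\lambda_j\theta}$. This peaks at $\lambda_j=1/(2\theta)$, which decreases during training.

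### 5.2 Weight Decay Freezes the Window

With $\gamma>0$, the effective time never exceeds $\epsilon^2/(2\gamma)$. Put $\bar\tau_k=\sqrt{\tau_k\tau_{k+1}}$.

**Corollary 4 (Convergence to a collapsed model without collapse).** *Assume the event of Theorem 3, and let $y_{\rm sub}=z_j$ with $j>q$. Then $\mathrm{LP}_0(y_{\rm sub})\le C_0\kappa$, and the following hold.*

*(a) Let $\gamma=0$. At time $\bar\tau_{j-q}/\epsilon^2$, the subclass score is at least $1-3C_0\kappa$. If $j\le K-1-q$, it is at most $3C_0\kappa$ at the later time $\bar\tau_j/\epsilon^2$.*

*(b) Let $\gamma=\epsilon^2/(2\bar\tau_{j-q})$. Then $\Theta_t$ converges to $1-o(1)$ times a minimum norm minimizer $\Theta^{**}$, and $\Theta^{**}v_2=0$. Nevertheless, for every $t\ge1/\gamma$, some linear probe predicts $y_{\rm sub}$ with test accuracy at least $1-4C_0\kappa$.*

Part (a) produces a rise and fall of the subclass by a different mechanism from Theorem 4.5 of Xue et al. There, a nonzero mean makes the subclass weight grow. Here, the subclass becomes visible because stronger features shrink first. Part (b) shows that the conclusion of their Theorem 4.4 can fail almost completely along a regularized trajectory, even though it holds exactly at the limit.

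## 6. Discussion

**What Removes a Subclass.** A feature leaves the span of the embedding when weaker ones displace it. In the noisy model, the training set has $N-K-1$ further components of variance $\sigma_\xi^2/N$ (Appendix C.2). If there are at least $q$ of them and $\gamma=0$, Theorem 1 shows that they eventually occupy all spare dimensions on the training set.

**The Size of the Probe.** The surviving features have small amplitude, so reading them requires rescaling. In Theorem 1, probes of norm $\Theta(\sqrt t)$ are necessary and sufficient. In Corollary 4(b), norm $O(1/\epsilon)$ suffices at $t=1/\gamma$, which is the order already needed at initialization. Later the norm grows like $e^{\gamma t}$. Collapse guarantees for bounded probes or finite precision are therefore consistent with our results.

**Scope.** We treat linear encoders, the spectral loss and continuous time. We do not analyze minibatch noise or nonlinear networks. Our statements that a feature is absent concern the least squares score. Our statements that the subclass is present also hold for classification accuracy.

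## 7. Conclusion

The minimum norm minimizer describes the limiting weights of supervised CL, but it does not determine what can be decoded during training. The spare dimensions converge to the weakest within-class features. On separated instances they visit every feature along the way, and weight decay decides where they stop.

## A. Preliminaries

### A.1 Coordinates

Let $\mathbf g$ list an orthonormal basis of $\mathcal C$, followed by $z_1,\dots,z_r$. Put $A=\hat{\mathbb E}[x\mathbf g^\top]$. Then $x=A\mathbf g$ on the training set, and the columns of $A$ form a basis of the span of the training inputs. Define

$$U=\Theta A,\qquad H=U^\top U,\qquad M=A^\top A\succ0,\qquad P=\sum_y\pi_y\,\hat{\mathbb E}[\mathbf g\mid y]\,\hat{\mathbb E}[\mathbf g\mid y]^\top .$$

We use blocks of sizes $c$ and $r$, so that $U=(U_1,U_2)$ and $A=(A_1,A_2)$. The columns of $U_2$ are $u_j=\hat{\mathbb E}[fz_j]$.

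The least squares predictor of class $y$ is a positive multiple of $\hat{\mathbb E}[\mathbf g\mid y]^\top\mathbf g$. Hence $P=\operatorname{diag}(P_1,0)$ with $P_1\succ0$. Also $\hat{\mathbb E}[xz_j]=\sqrt{\lambda_j}\,w_j$, so $M_{22}=\Lambda$.

Since $f=U\mathbf g$, we have $\mathcal L=|H-P|^2-|P|^2$, and (1) becomes

$$\dot U=UG,\qquad G=(P-H)M-\gamma I. \tag{3}$$

If $w\perp\operatorname{range}A$, then $\Theta_tw=e^{-\gamma t}\Theta_0w$.

For $p\ge c$, the minimizers of $\mathcal L$ are the solutions of $H=P$. Their restrictions to $\operatorname{range}A$ all have squared norm $\operatorname{tr}(PM^{-1})$. The minimum norm minimizers are therefore those that vanish on $(\operatorname{range}A)^\perp$.

### A.2 The spare dimensions

When $D=H_{11}$ is invertible, put

$$Z=D^{-1}H_{12},\qquad \Xi=H_{21}Z,\qquad R=H_{22}-\Xi .$$

Let the columns of $\Omega\in\mathbb R^{p\times q}$ be an orthonormal basis of $(\operatorname{range}U_1)^\perp$. Then $R=(\Omega^\top U_2)^\top(\Omega^\top U_2)$.

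**Lemma A.1.** *Suppose $D\succ0$ for $t\ge t_0$. Let $B$ solve*

$$\dot B=B(G_{22}-G_{21}Z),\qquad B(t_0)=\Omega(t_0)^\top U_2(t_0). \tag{4}$$

*Then $B^\top B=R$ for all $t\ge t_0$. For every such $t$ and every $b\in\mathbb R^q$, there is $\beta\in\mathbb R^p$ with $|\beta|=|b|$, $\beta^\top U_1=0$ and $\beta^\top U_2=b^\top B$.*

*Proof.* Let $T=\binom{-Z}{I}$. Then $R=T^\top HT$ and $HT=\binom0R$, so $\dot T^\top HT=0$. From $\dot H=HG+G^\top H$ we obtain

$$\dot R=R(G_{22}-G_{21}Z)+(G_{22}-G_{21}Z)^\top R.$$

The matrix $B^\top B$ solves the same linear equation with the same initial value, so it equals $R$. Two $q\times r$ matrices with the same Gram matrix differ by an orthogonal left factor. We can thus choose $\Omega$ at time $t$ so that $B=\Omega^\top U_2$. Take $\beta=\Omega b$. ∎

### A.3 Three facts about gradient flows

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. This notion is invariant under invertible linear changes of variable.

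**Fact A.2 (Łojasiewicz).** *Let $F$ be real analytic. Suppose a bounded $C^1$ curve satisfies $|V'+\nabla F(V)|\le\frac12|\nabla F(V)|$ at all large times. Then it converges to a critical point of $F$.*

This is a case of the convergence theorem for curves satisfying an angle condition (Absil, Mahony and Andrews, 2005). The next lemma is also classical (compare Baldi and Hornik, 1989).

**Lemma A.3.** *Let $T\succeq0$ be $n\times n$, and let $m\le n$. Suppose $U\in\mathbb R^{m\times n}$ is a critical point of $|U^\top U-T|^2$ and is not a strict saddle. Then $U^\top U$ consists of the $m$ largest terms of some eigendecomposition of $T$.*

*Proof.* Write $H=U^\top U$. Criticality gives $U(H-T)=0$, so $H^2=HT$. Thus $H$ and $T$ commute. In a common orthonormal eigenbasis $(e_i)$, their respective eigenvalues $h_i,\theta_i$ satisfy $h_i\in\{0,\theta_i\}$.

Let $h_*$ be the $m$-th largest $h_i$. It is the smallest eigenvalue of $UU^\top$; let $a$ be a corresponding unit eigenvector. If $h_i=0$, replacing $U$ by $U+\varepsilon ae_i^\top$ changes the objective by $2\varepsilon^2(h_*-\theta_i)+O(\varepsilon^3)$. Hence every omitted eigenvalue $\theta_i$ is at most $h_*$, which is the claim. ∎

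Saddle avoidance is usually deduced from the center-stable manifold theorem (Lee et al., 2016). We need a version with a contraction rate that grows without bound, and we adapt the classical cone argument.

**Lemma A.4.** *Let $F$ be smooth. Let $\mathcal T$ be linear, with $\langle Y,\mathcal TY\rangle\ge a|Y|^2$ for some $a>0$. With $t=e^{2\ell}$, consider a smooth system on an open domain:*

$$\frac{dV}{d\ell}=-\nabla F(V)+e_1(\ell,V,Y),\qquad \frac{dY}{d\ell}=-2t\,\mathcal TY+e_2(\ell,V,Y). \tag{5}$$

*Assume that each bounded set of states lies in the domain for large $\ell$. Assume that on each such set, $e_1$ and $e_2$ have Lipschitz constants $O(t^{-1/4})$ and $O(t^{1/4})$, respectively. Then, for any starting time, the states whose solutions converge to $(V_*,0)$ for some strict saddle $V_*$ form a null set. The variable $Y$ may be absent.*

*Proof.* Fix a strict saddle $V_*$. Write $V=V_++V_-$, where $V_+$ lies in the negative eigenspaces of $\nabla^2F(V_*)$ and $V_-$ lies in their orthogonal complement. Choose $\theta>0$ so that all negative eigenvalues are at most $-2\theta$. Take an open ball around $(V_*,0)$ on which $\|\nabla^2F-\nabla^2F(V_*)\|\le\theta/2$.

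Consider two solutions that stay in this ball for $\ell\ge\ell_1$. Let $(v,w)$ be their difference, and put $\Psi=|v_+|^2-|v_-|^2-|w|^2$. Then

$$\tfrac12\Psi'\ge2\theta|v_+|^2-\tfrac\theta2|v|^2+2at|w|^2-C\big(t^{-1/4}|v|+t^{1/4}|w|\big)(|v|+|w|).$$

Use $t^{1/4}|v||w|\le t^{-1/4}|v|^2+t^{3/4}|w|^2$. If $\ell_1$ exceeds a threshold depending only on the ball, we get

$$\tfrac12\Psi'\ge2\theta|v_+|^2-\theta|v|^2\ge\theta\Psi.$$

Since $\Psi$ is bounded, $\Psi(\ell_1)\le0$. So the states of all such solutions at time $\ell_1$ lie on a Lipschitz graph over $(V_-,Y)$. This graph is a null set.

Countably many of these balls cover all the points $(V_*,0)$. A solution converging to such a point stays in one of the balls after some large integer time. Flow maps between finite times are diffeomorphisms between open sets, so they pull null sets back to null sets. A countable union completes the proof. ∎

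## B. The Weakest Features Survive

### B.1 Proof of Theorem 1

**Step 1: convergence of the weights.** In the variable $UM^{-1/2}$, equation (3) is the Euclidean gradient flow of the coercive polynomial $\frac14|H-P|^2$. It converges by Fact A.2. Apply Lemma A.4 with no $Y$ and with $e_1=0$. For almost every $U_0$, the limit is not a strict saddle. Since $p>\operatorname{rank}P$, Lemma A.3 gives $H\to P$.

The map $\Theta_0\mapsto U_0$ is a linear surjection, so it pulls null sets back to null sets. Part (a) now follows from Appendix A.1. From here on, we consider trajectories with $H\to P$. For these, $D\succ0$ at all large times.

**Step 2: a closed system.** Let $X$ be $H-P$ with its $(2,2)$ block replaced by zero. Then

$$E:=H-P=X+\operatorname{diag}(0,R+\Xi),$$

where $\Xi=O(|X|^2)$ is an analytic function of $X$. Since $PE=PX$, we have

$$\dot H=-\mathcal TX-E^2M-ME^2,\qquad \mathcal TX:=PXM+MXP.$$

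The operator $\mathcal T$ preserves the space of symmetric matrices with zero $(2,2)$ block. On this space, $PX=0$ implies $X=0$. Therefore, for some $a>0$,

$$\langle X,\mathcal TX\rangle=2|P^{1/2}XM^{1/2}|^2\ge2a|X|^2.$$

At $X=0$ we have $Z=0$ and $G_{22}=-R\Lambda$. With $R=B^\top B$, Lemma A.1 gives

$$\dot X=-\mathcal TX+Q(X,R),\qquad \dot B=-BB^\top B\Lambda+B\,\Gamma(X,R). \tag{6}$$

The functions $Q$ and $\Gamma$ are analytic where $D\succ0$. The function $Q$ and its first derivatives vanish at $(0,0)$, and $\Gamma(0,R)=0$ for every $R$.

**Step 3: rates.** Put $\mathsf x=|X|$ and $\mathsf y=\operatorname{tr}(R\Lambda^{-1})$. Both tend to zero, and $\mathsf y$ is comparable to $|R|$. By (6), there are $b,C>0$ such that, for almost every large $t$,

$$\dot{\mathsf x}\le-a\mathsf x+C\mathsf y^2,\qquad \dot{\mathsf y}=-2|R|^2+O(\mathsf x\mathsf y)\le-2b\mathsf y^2+C\mathsf x\mathsf y .$$

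Let $\mathsf w=\mathsf y+(b/C)\mathsf x$. For some $b'>0$ and almost every large $t$,

$$\dot{\mathsf w}\le-b\mathsf y^2-(ab/C-C\mathsf y)\mathsf x\le-b'\mathsf w^2.$$

Thus $\mathsf y=O(1/t)$. Substituting this into the inequality for $\dot{\mathsf x}$ gives

$$|B|=O(t^{-1/2}),\qquad |X|=O(t^{-2}). \tag{7}$$

**Step 4: rescaling.** Set

$$\ell=\tfrac12\log t,\qquad V=\sqrt{2t}\,B\Lambda^{-1/2},\qquad Y=t^{5/4}X.$$

Then (6) takes the form (5), with

$$F(V)=\tfrac14\big|\Lambda^{1/2}V^\top V\Lambda^{1/2}-\Lambda^{-1}\big|^2,$$

$$e_1=2t\,V\Lambda^{1/2}\Gamma\Lambda^{-1/2},\qquad e_2=\tfrac52Y+2t^{9/4}Q.$$

On a bounded set of states $(V,Y)$, the matrix $X$ and its derivative in $Y$ are $O(t^{-5/4})$. The matrix $R$ and its derivative in $V$ are $O(t^{-1})$. Hence $\Gamma$ and its derivatives in $(V,Y)$ are $O(t^{-5/4})$, and the derivatives of $Q$ in $(V,Y)$ are $O(t^{-2})$. This verifies the Lipschitz hypotheses of Lemma A.4.

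Along our trajectory, (7) shows that $V$ is bounded, $Y\to0$ and $|e_1|=O(e^{-2\ell})$. Put $\omega=e^{-\ell}$ and $\Phi(V,\omega)=F(V)+\omega^2/2$. For large $\ell$,

$$|(V,\omega)'+\nabla\Phi|=|e_1|\le\omega/2\le|\nabla\Phi|/2 .$$

By Fact A.2, $V$ converges to a critical point $V_*$ of $F$.

**Step 5: the limit is not a saddle.** Fix an integer $t_0\ge1$. By Lemma A.4, the states $(X,B)$ at time $t_0$ for which $Y\to0$ and $V$ tends to a strict saddle form a null set $\mathcal N_{t_0}$.

Cover the full-rank matrices $U_1$ by countably many open sets, on each of which $\Omega=\Omega(U_1)$ can be chosen smoothly. On each set, the map

$$U\longmapsto\big(U_1^\top U_1-P_1,\ U_1^\top U_2,\ \Omega^\top U_2\big)$$

gives the state $(X,B)$. It is a submersion. Indeed, its first component is a submersion in $U_1$, and for fixed $U_1$ the other two form an invertible linear function of $U_2$.

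The preimage of $\mathcal N_{t_0}$ is therefore null, and so is its preimage under $U_0\mapsto U_{t_0}$. Take the union over the open sets and over $t_0$. For almost every $U_0$, the limit $V_*$ is not a strict saddle.

**Step 6: identification.** Apply Lemma A.3 to $V_*\Lambda^{1/2}$ with $T=\Lambda^{-1}$. After choosing the components within a tied eigenspace if necessary,

$$2tR\longrightarrow\operatorname{diag}(0,\dots,0,\lambda_{r-q+1}^{-1},\dots,\lambda_r^{-1}). \tag{8}$$

Since $H=(I,Z)^\top D(I,Z)+(0,B)^\top(0,B)$, the matrix $U$ has the same row space as

$$\begin{pmatrix}I&Z\\0&\sqrt{2t}\,B\end{pmatrix}.$$

This matrix converges to $\operatorname{diag}(I,V_*\Lambda^{1/2})$, which has full row rank. Its row space therefore converges, and (8) gives (b).

Finally, $|u_j|^2=R_{jj}+O(|X|^2)$ and $\mathcal L-\min\mathcal L=|X|^2+|R+\Xi|^2$. Part (c) follows from (7) and (8). ∎

### B.2 Proof of Corollary 2

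With $\sigma_\xi=0$, the balanced training distribution equals the test distribution. We have $\mathcal C=\operatorname{span}(1,y)$, and the principal components are the features of Section 3.1, with $\lambda_j=s_j$. The score $\mathrm{LP}_t(z_j)$ is the squared norm of the projection of $z_j$ on $\mathcal F_t$, so Theorem 1(b) gives its limit. Also $\phi_2\Theta_tv_2=\hat{\mathbb E}[f_ty_{\rm sub}]\to0$ by Theorem 1(c). ∎

## C. The Sliding Window

### C.1 The reduced flow

Consider

$$\frac{d\bar B}{d\tau}=-\bar B\bar B^\top\bar B\Lambda,\qquad \bar B=(b_1,\dots,b_r)\in\mathbb R^{q\times r}. \tag{9}$$

With $S=\bar B\bar B^\top$, each column satisfies $b_j'=-\lambda_jSb_j$. A nonzero column therefore stays nonzero. Since $S\succeq b_jb_j^\top$,

$$(\log|b_j|)'\le-\lambda_j|b_j|^2,\qquad |b_j(\tau)|^2\le\frac{|b_j(0)|^2}{1+2\lambda_j|b_j(0)|^2\tau}. \tag{10}$$

For a set $J$ of $q$ indices, let $\bar B_J$ be the corresponding square submatrix. Define

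$$h=\frac{|\det\bar B_J|}{\prod_{j\in J}|b_j|},\qquad \psi=|\bar B_J^{-1}|^2,\qquad \chi=\sum_{m\notin J}|b_m|^2,$$

$$L=\sum_{j\in J}\lambda_j,\qquad \Delta(\tau)=L\int_0^\tau\chi .$$

The next lemma rests on the fact that only columns outside $J$ can decrease $h$.

**Lemma C.1.** *If $h(0)>0$ and $\Delta(\tau)\le h(0)/2$, then $\bar B_J(\tau)$ is invertible and $\psi(\tau)\le4(\psi(0)+2L\tau)$.*

*Proof.* While $\bar B_J$ is invertible, let $\eta_j^\top$ denote the rows of its inverse. The distance from $b_j$ to the span of the other columns in $J$ is $1/|\eta_j|$. Hadamard's inequality thus gives $|b_j||\eta_j|\le1/h$.

Write $S=\bar B_J\bar B_J^\top+S_0$, where $\|S_0\|\le\chi$. Then

$$(\log|\det\bar B_J|)'=-\sum_{j\in J}\lambda_j|b_j|^2-\sum_{j\in J}\lambda_j\eta_j^\top S_0b_j\ge-\sum_{j\in J}\lambda_j|b_j|^2-\frac{L\chi}h .$$

Together with (10), this gives $h'\ge-L\chi$. Hence $h\ge h(0)-\Delta$, and invertibility persists up to time $\tau$.

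Let $T=\sum_{j\in J}\lambda_jb_j\eta_j^\top$. Then $\operatorname{tr}T=L$, $\|T\|\le L/h$ and $(\bar B_J^{-1})'=\bar B_J^{-1}ST$. Consequently,

$$\psi'=2\operatorname{tr}\big((\bar B_J\bar B_J^\top)^{-1}ST\big)\le2L+\frac{2\Delta'}{h(0)-\Delta}\,\psi .$$

So $\big(\psi\,(h(0)-\Delta)^2\big)'\le2Lh(0)^2$. Integration proves the bound. ∎

### C.2 Proof of Theorem 3

Below, $C$ denotes constants that depend only on $K$ and $\delta$. We choose $C_0$ last. Note that $\epsilon\to0$ and $N\epsilon^2\to0$.

**Step 1: the data.** Balance implies $N\ge K+1$. With probability $1-O(N^2/d)$, the training noise vectors are orthogonal to each other and to $v_1,\dots,v_K$. Condition on such a training set. Its inputs are linearly independent, so $\mathcal H$ contains every function on it.

Complete $\mathcal G=\{1,y,z_1,\dots,z_{K-1}\}$ to an orthonormal basis by adding $z_K,\dots,z_{N-2}$. For each basis function $g$, put $n_g=\hat{\mathbb E}[\xi g]$. These vectors are orthogonal, with squared norm $\nu=\sigma_\xi^2/N$.

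Let $a_j\in\{v_2,\dots,v_K\}$ be the direction of feature $j$. The columns $A_g$ of $A$ are

$$v_0+n_1,\qquad v_1+n_y,\qquad \sqrt{s_j}\,a_j+n_{z_j}\ \ (j<K),\qquad n_{z_j}\ \ (j\ge K).$$

They are orthogonal, so the $z_j$ are the within-class principal components. We obtain

$$P=\operatorname{diag}(I_2,0),\qquad M=\operatorname{diag}(\alpha I_2,\Lambda),\qquad\alpha=1+\nu.$$

Here $\lambda_j=s_j+\nu\le2s_j$ for $j<K$. For $j\ge K$ we have $\lambda_j=\nu$, and these sum to at most $s_K$.

By (3), $\dot u_j=-\lambda_jUU^\top u_j-\gamma u_j$. It follows that

$$|u_j(t)|\le e^{-\gamma t}|u_j(0)|,\qquad \int_0^\infty|U_1^\top u_j|^2dt\le\frac{|u_j(0)|^2}{2\lambda_j}. \tag{11}$$

**Step 2: test inputs.** A test input can be written as

$$x=\sum_{g\in\mathcal G}gA_g+\zeta,\qquad \zeta=\xi-\sum_{g\in\mathcal G}g\,n_g,\qquad \mathbb E|\zeta|^2\le4\sigma_\xi^2. \tag{12}$$

Let $\Pi$ be the orthogonal projection on $\operatorname{range}A_1$, and put $\Theta^\perp=\Theta(I-\Pi)$. By (11) and Appendix A.1, $|\Theta_t^\perp w|\le e^{-\gamma t}|\Theta_0w|$ whenever $w$ is a multiple of a column of $A$ or is orthogonal to all the columns. In particular, $|\Theta_t^\perp|\le e^{-\gamma t}|\Theta_0|$.

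Each $n_g$ is orthogonal to all columns of $A$ other than $A_g$. So $n_g=n_g'+n_g''$, where $n_g'$ is a multiple of $A_g$ and $n_g''\perp\operatorname{range}A$. Hence $\mathbb E|\Theta_t^\perp\zeta|^2\le e^{-2\gamma t}\Upsilon$, where

$$\Upsilon=\frac{2\sigma_\xi^2}d|\Theta_0|^2+4\sum_{g\in\mathcal G}\big(|\Theta_0n_g'|^2+|\Theta_0n_g''|^2\big).$$

The mean of $\Upsilon$ over $\Theta_0$ is at most $8p\epsilon^2\sigma_\xi^2$.

**Step 3: the initialization.** The columns of $U(0)$ are independent Gaussian vectors. Choose $\Omega(0)$ as a function of $U_1(0)$, and put $\bar B(0)=\Omega(0)^\top U_2(0)/\epsilon$. The columns of $\bar B(0)$ are independent $\mathcal N(0,\lambda_jI_q)$.

With probability at least $1-\delta$, all of the following hold:

$$\Upsilon\le C\epsilon^2s_K,\qquad \sum_{j\ge m}|u_j(0)|^2\le C\epsilon^2s_m\ \ (1\le m\le K),\qquad \sum_j\frac{|u_j(0)|^2}{\lambda_j}\le CN\epsilon^2, \tag{13}$$

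$$D(0)\succeq\frac{\epsilon^2}CI,\qquad h(0)\ge\frac1C,\qquad \psi(0)\le\frac C{s_{k+q}}. \tag{14}$$

The last two bounds hold for every window $J=\{k+1,\dots,k+q\}$ with $k+q\le K-1$. The bounds in (13) follow from Markov's inequality. Those in (14) involve at most $K$ standard Gaussian matrices with at most $K$ rows and columns, each of which has full rank almost surely. This event does not depend on $\gamma$, and we assume it from now on.

**Step 4: reduction to (9).** Equation (3) gives

$$\dot D=2(\alpha-\gamma)D-2\alpha D^2-2\alpha H_{12}H_{21}. \tag{15}$$

We have $H_{12}H_{21}\preceq|U_2|^2D$, and $|U_2|^2\le C\epsilon^2\le1/4$ for large $d$. Let $\omega$ be the smallest eigenvalue of $D$. At almost every time with $\omega\le1/4$, (15) gives $\dot\omega\ge\omega/2$. Therefore

$$\omega(t)\ge\min\{1/4,\ e^{t/2}\epsilon^2/C\}. \tag{16}$$

In particular, Lemma A.1 applies with $t_0=0$. Since $G_{21}=-\alpha H_{21}$, equation (4) reads

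$$\dot B=-BB^\top B\Lambda-\gamma B+B\,\Xi\,(\alpha I-\Lambda).$$

At all times, $\|\Xi\|\le|U_2|^2\le C\epsilon^2$. After time $C\log(1/\epsilon)$, (16) also gives $\|\Xi\|\le4|H_{12}|^2$. By (11) and (13),

$$\int_0^\infty\|\Xi\|\,dt\le C\epsilon^2\big(\log(1/\epsilon)+N\big)=o(1).$$

We now absorb weight decay into a change of scale and time. Li and Arora (2020) use a similar device for scale-invariant networks. The matrix $\tilde B=e^{\gamma t}B/\epsilon$ satisfies

$$\frac{d\tilde B}{dt}=-\dot\tau\,\tilde B\tilde B^\top\tilde B\Lambda+\tilde B\,\Xi\,(\alpha I-\Lambda),\qquad \tilde B(0)=\bar B(0).$$

Let $\bar B$ solve (9). Both $|\tilde B|$ and $|\bar B|$ are at most $C$, by (10), (11) and (13). Grönwall's inequality gives

$$|\tilde B(t)-\bar B(\tau(t))|\le Ce^{C\tau(t)}\int_0^\infty\|\Xi\|\,dt\le\sqrt{s_K}. \tag{17}$$

Since $s_K$ is fixed, the last inequality holds for large $d$, uniformly over all $\gamma$ and $t$ with $\tau(t)\le s_K^{-2}$.

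**Step 5: the window.** Fix $k$ and $J=\{k+1,\dots,k+q\}$, and write $\tau=\tau(t)$. If $\tau>\tau_{k+1}/C_0$, the right side of (2) exceeds one and there is nothing to prove. So assume $\tau\le\tau_{k+1}/C_0\le s_K^{-2}$.

Apply (10) to the columns with $m\le k$. For the columns with $m>k+q$, use (13) and $|b_m(\tau)|\le|u_m(0)|/\epsilon$. Since $L\le Cs_{k+1}$, we obtain

$$\chi(\tau)\le C\Big(\frac{1\{k\ge1\}}{s_k\tau}+s_{k+q+1}\Big),\qquad \Delta(\tau)\le C\Big(\kappa\log\frac1{s_K}+\frac\tau{\tau_{k+1}}\Big).$$

For $C_0$ large enough, $\Delta(\tau)\le h(0)/2$. Lemma C.1 and (14) then give $\psi(\tau)\le C(s_{k+q}^{-1}+s_{k+1}\tau)$. Multiplying the bounds, and using $s_K\le s_{k+q+1}$,

$$\psi\cdot(\chi+s_K)\le C\mathcal E,\qquad \mathcal E:=\kappa+\frac{\tau_k}\tau+\frac\tau{\tau_{k+1}}. \tag{18}$$

**Step 6: the probes.** For $j\in J$, let $\eta_j^\top$ be the corresponding row of $\bar B_J(\tau)^{-1}$. Apply Lemma A.1 with $b=e^{\gamma t}\eta_j/\epsilon$. The resulting probe satisfies $\beta^\top\Theta\Pi=0$. By (12),

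$$\beta^\top f_t(x)=\sum_{m<K}(\eta_j^\top\tilde B)_m\,z_m+\beta^\top\Theta_t^\perp\zeta .$$

For $m\in J$ we have $\eta_j^\top b_m=1\{m=j\}$. Step 2, (13) and (17) therefore give

$$\mathbb E(\beta^\top f_t-z_j)^2\le C|\eta_j|^2(\chi+s_K).$$

Summing over $J$ and using (18) yields $\sum_{j\in J}(1-\mathrm{LP}_t(z_j))\le C\mathcal E$.

For $g\in\{1,y\}$, let $\beta$ be the corresponding column of $U_1D^{-1}$. By (16), $|\beta|^2\le C/\epsilon^2$. Since $\Theta\Pi=U_1A_1^\top/\alpha$,

$$\beta^\top f_t-g=\sum_{m<K}(\beta^\top u_m)z_m+A_g^\top\zeta/\alpha+\beta^\top\Theta_t^\perp\zeta .$$

By (11)–(13), its mean square is at most $C(s_1+s_K)\le C\kappa$. This holds at every time and proves the claim about $y$.

Finally, $\mathcal G$ is orthonormal under the test distribution, and the probes form a space of dimension at most $p$. Bessel's inequality gives $\sum_{g\in\mathcal G}\mathrm{LP}_t(g)\le p$. The $p$ functions $1$, $y$ and $(z_j)_{j\in J}$ already contribute at least $p-C\mathcal E$. The remaining scores thus sum to at most $C\mathcal E$. Taking $C_0\ge C$ proves (2). ∎

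### C.3 Proof of Corollary 4

The bound at initialization is (2) with $k=0$. For $k\ge1$, both $\tau_k/\bar\tau_k$ and $\bar\tau_k/\tau_{k+1}$ are at most $\kappa$. Part (a) follows by taking $k=j-q$ and then $k=j$.

In (b), $t\ge1/\gamma$ implies $\bar\tau_{j-q}/2\le\tau(t)\le\bar\tau_{j-q}$. So (2) gives $\mathrm{LP}_t(y_{\rm sub})\ge1-4C_0\kappa$, and the accuracy bound follows from Section 3.4.

It remains to identify the limit. For $\gamma>0$, (1) is the gradient flow of a coercive polynomial, so it converges to a critical point by Fact A.2. By Step 2, $\Theta_\infty^\perp=0$. By (15) and (16), $D_\infty=(1-\gamma/\alpha)I$. Appendix A.1 now shows that

$$\Theta_\infty=\sqrt{1-\gamma/\alpha}\;\Theta^{**}$$

for a minimum norm minimizer $\Theta^{**}$, where $\gamma=o(1)$. Both columns of $A_1$ are orthogonal to $v_2$, so $\Theta^{**}v_2=0$. ∎
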